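# A Duality-Free Proof of Tight Semidefinite Relaxation for Joint Beamforming and Power Splitting

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper revisits transmit power minimization in a multi-user MISO downlink whose receivers split their signals between information decoding and energy harvesting (EH). Shi, Xu and Li showed that the semidefinite relaxation of this problem is tight under certain sufficient conditions. Shi, Liu, Xu and Zhang removed those conditions by analyzing the optimal Lagrange multipliers. We prove the stronger result by a single perturbation of the primal variables, using only the Cauchy–Schwarz inequality and continuity. Specifically, suppose that the problem is feasible and that the signal-to-interference-plus-noise ratio (SINR) targets, EH targets and conversion noise powers are positive. Then every optimal solution of the relaxation has rank one and meets all SINR and EH constraints with equality. Uniqueness of the relaxed solution follows. The same proof allows upper bounds on per-antenna power or specific absorption rate.**

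***Index Terms*—Wireless power transfer, MISO downlink, power splitting, semidefinite relaxation, rank-one solution.**

## I. Introduction

A radio signal can recharge the device to which it delivers a message, which makes simultaneous wireless information and power transfer (SWIPT) attractive for energy-limited networks. In a multi-user SWIPT system, interference harms decoding but helps harvesting. The resulting design problems are nonconvex, and it is important to know when semidefinite relaxation (SDR) solves them exactly.

The tradeoff between information and energy is studied in [1], and power splitting receivers are developed in [2], [3]. Shi, Xu and Li [4] apply SDR to the joint design of beamformers and splitting ratios. Their main result [4, Remark 1] is that the relaxation is tight if there are two transmit antennas, or if the targets and noise powers obey a certain inequality. They conjecture that neither condition is needed. Shi, Liu, Xu and Zhang [5, Proposition 4.1] prove this conjecture and also show that all SINR and EH constraints are active. [6] uses the same approach for a full-duplex system, and [7] extends the rank-one result to specific absorption rate (SAR) constraints.

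The proof in [5] is the simplest earlier one that we know. It invokes strong duality and excludes zero multipliers by a case analysis. It then shows that an auxiliary matrix is positive definite, computes the ranks of the dual matrices, and returns to the primal problem through complementary slackness.

In this paper, we prove both conclusions of [5, Proposition 4.1], and hence the main result of [4], with none of these steps. We keep for each user a single beam that just meets its SINR target, and share the remaining transmit covariance equally among all users. A user who receives any of this remainder gains an SINR margin, and its power splitter can turn part of that margin into an EH margin. A user who receives none of it does not need it. Hence a nonzero remainder can always be scaled down, which saves power.

The individual operations have precedents. Extracting a beam by the Cauchy–Schwarz inequality is the construction of [8, Theorem 1], up to scaling. There the remainder becomes a dedicated radar signal, and a related transfer to an energy signal appears in [9]. Sharing a dedicated covariance among the users appears in [10, Proposition 3]. Moving slack between the two constraints through the splitting ratio appears, for one user, in [7, Lemma 1]. The constructions in [8]–[10] preserve the objective value. Our contribution is to combine these operations into a strict improvement, which forces the remainder to vanish. To our knowledge, this proof is new.

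Section II states the model and the problem. Section III gives the proof and also recovers the dual rank property used in [4]. Section IV contains two examples, and Section V concludes.

*Notations:* Vectors and matrices are written in bold lower and upper case, respectively. We use $(\cdot)^H$ for the conjugate transpose, $\mathrm{Tr}(\cdot)$ for the trace, $\|\cdot\|$ for the Euclidean norm and $\mathbf I$ for the identity matrix. For Hermitian matrices, $\mathbf A\succeq\mathbf B$ means that $\mathbf A-\mathbf B$ is positive semidefinite.

## II. System Model and Problem Formulation

A base station with $N_t$ antennas serves single-antenna users $k\in\mathcal K=\{1,\ldots,K\}$. User $k$ has channel $\boldsymbol h_k\in\mathbb C^{N_t}$ and is assigned a beamformer $\boldsymbol v_k\in\mathbb C^{N_t}$. It sends a fraction $\rho_k$ of its received power to the decoder and the rest to the harvester.

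Let $\sigma_k^2$ be the antenna noise power and $\delta_k^2$ the power of the conversion noise added in the decoder. Let $\gamma_k$ be the SINR target, and let $e_k^2$ be the EH target divided by the harvesting efficiency. The problem of [4], [5] is

$$
\begin{aligned}
\min_{\{\boldsymbol v_k,\rho_k\}}\ &\sum_{k=1}^K\|\boldsymbol v_k\|^2\\
\text{s.t. }\ &\frac{\rho_k|\boldsymbol h_k^H\boldsymbol v_k|^2}{\rho_k\sum_{j\ne k}|\boldsymbol h_k^H\boldsymbol v_j|^2+\rho_k\sigma_k^2+\delta_k^2}\ge\gamma_k,\\
&(1-\rho_k)\Big(\sum_{j=1}^K|\boldsymbol h_k^H\boldsymbol v_j|^2+\sigma_k^2\Big)\ge e_k^2,\\
&0<\rho_k<1,\quad k\in\mathcal K.
\end{aligned}\tag{1}
$$

Throughout, we assume that $\gamma_k,e_k,\delta_k>0$ and $\sigma_k\ge0$. The endpoint $\rho_k=0$ violates the SINR constraint and $\rho_k=1$ violates the EH constraint, so excluding them loses nothing. The channels, $K$ and $N_t$ are arbitrary. We do not need the assumptions $\gamma_k\ge1$ and $e_k^2\ge\sigma_k^2$ of [4].

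## III. Tightness of the Semidefinite Relaxation

In this section, we first express the relaxation through two received powers per user. We then prove that it is tight, and finally discuss the dual matrices.

### A. Semidefinite Relaxation

Replace $\boldsymbol v_k\boldsymbol v_k^H$ by a matrix $\mathbf X_k\succeq0$, and write

$$
\mathbf S=\sum_{j=1}^K\mathbf X_j,\qquad
a_k=\boldsymbol h_k^H\mathbf X_k\boldsymbol h_k,\qquad
p_k=\boldsymbol h_k^H\mathbf S\boldsymbol h_k+\sigma_k^2 .
$$

Thus $a_k$ is the useful power and $p_k$ the total power received by user $k$. The SINR constraint reads $a_k\ge\gamma_k(p_k-a_k+\delta_k^2/\rho_k)$. With $\beta_k=\gamma_k/(1+\gamma_k)$, the relaxation is therefore

$$
\min_{\{\mathbf X_k\succeq0,\ 0<\rho_k<1\}}\ \mathrm{Tr}(\mathbf S)\tag{2}
$$

subject to

$$
a_k\ge\beta_k\Big(p_k+\frac{\delta_k^2}{\rho_k}\Big),\quad k\in\mathcal K,\tag{2a}
$$

$$
p_k\ge\frac{e_k^2}{1-\rho_k},\quad k\in\mathcal K.\tag{2b}
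$$

This is problem (8) of [4]. It is feasible whenever (1) is.

If (2) is feasible, its minimum is attained. Indeed, a bound on $\mathrm{Tr}(\mathbf S)$ bounds every $\mathbf X_k$, $a_k$ and $p_k$. Constraints (2a) and (2b) then keep $\rho_k$ away from $0$ and $1$, so the feasible sublevel sets are compact.

### B. Why Is the Relaxation Tight?

**Proposition 1:** *Let $\gamma_k,e_k,\delta_k>0$ for all $k$, and let (2) be feasible. Then every optimal solution of (2) has $\mathrm{Rank}(\mathbf X_k)=1$ and satisfies (2a) and (2b) with equality, for all $k$. Consequently, factoring $\mathbf X_k=\boldsymbol v_k\boldsymbol v_k^H$ gives an optimal solution of (1).*

*Proof:* Take an optimal solution. Let $c_k$ be the right-hand side of (2a), so that $0<c_k\le a_k$, and put

$$
\boldsymbol v_k=\frac{\sqrt{c_k}}{a_k}\,\mathbf X_k\boldsymbol h_k,\qquad
\mathbf R=\sum_{k=1}^K\big(\mathbf X_k-\boldsymbol v_k\boldsymbol v_k^H\big).
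$$

Then $|\boldsymbol h_k^H\boldsymbol v_k|^2=c_k$. Each summand of $\mathbf R$ is positive semidefinite, since the Cauchy–Schwarz inequality gives, for every $\boldsymbol x$,

$$
|\boldsymbol x^H\boldsymbol v_k|^2\le\frac{c_k}{a_k}\,\boldsymbol x^H\mathbf X_k\boldsymbol x\le\boldsymbol x^H\mathbf X_k\boldsymbol x .
$$

For $0\le t\le1$, consider

$$
\mathbf X_k(t)=\boldsymbol v_k\boldsymbol v_k^H+\frac tK\,\mathbf R\succeq0,\quad k\in\mathcal K.\tag{3}
$$

These matrices sum to $\mathbf S-(1-t)\mathbf R$. With $r_k=\boldsymbol h_k^H\mathbf R\boldsymbol h_k\ge0$, the useful and total powers of user $k$ become

$$
a_k(t)=c_k+\frac{t\,r_k}{K},\qquad p_k(t)=p_k-(1-t)r_k .
$$

- If $r_k=0$, user $k$ satisfies (2a) and (2b) for every $t$, with $\rho_k$ unchanged.
- If $r_k>0$, then at $t=1$ constraint (2a) is strict and (2b) holds. Lower $\rho_k$ slightly, so that both are strict. Both then hold for all $t$ close to $1$.

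Each $\rho_k$ affects only user $k$, so (3) is feasible for some common $t<1$. Its power is $\mathrm{Tr}(\mathbf S)-(1-t)\mathrm{Tr}(\mathbf R)$, and optimality forces $\mathrm{Tr}(\mathbf R)=0$. Hence every summand of $\mathbf R$ vanishes. That is, $\mathbf X_k=\boldsymbol v_k\boldsymbol v_k^H$ and $a_k=c_k>0$, which proves rank one and equality in (2a) at every optimal solution.

If (2b) were strict, raising $\rho_k$ slightly would give an optimal solution with (2a) strict, which we have just excluded. Finally, $\{\boldsymbol v_k,\rho_k\}$ is feasible for (1) and attains the lower bound given by (2). ■

*Remark 1:* The main result of [4] asserts tightness when $N_t=2$ or when

$$
2\delta_ke_k(\gamma_k-1)+\gamma_k(\delta_k^2+\sigma_k^2)\ge e_k^2-\sigma_k^2,\quad k\in\mathcal K.\tag{4}
$$

Proposition 1 contains both cases. The proof of that result is now complete, and nothing below is needed for it.

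*Remark 2:* The perturbation replaces $\mathbf S$ by $\mathbf S-(1-t)\mathbf R\preceq\mathbf S$. Proposition 1 and its proof therefore hold unchanged if we add constraints $\mathrm{Tr}(\mathbf A_l\mathbf S)\le P_l$ with $\mathbf A_l\succeq0$ to both problems, provided the relaxation remains feasible. This covers per-antenna power limits and gives the SAR result [7, Theorem 2]. Strict feasibility is not required.

Proposition 1 does not use the convexity of (2). Combining the two gives the following corollary.

**Corollary 1:** *Under the assumptions of Proposition 1, problem (2) has exactly one optimal solution.*

*Proof:* Let $\{\mathbf X_k,\rho_k\}$ and $\{\mathbf X_k',\rho_k'\}$ be optimal. Since $1/\rho$ and $1/(1-\rho)$ are convex on $(0,1)$, their midpoint is feasible and hence optimal. Equality holds in (2b) at all three points, so strict convexity of $1/(1-\rho)$ gives $\rho_k=\rho_k'$. The equalities in (2b) and (2a) then give $p_k=p_k'$ and $a_k=a_k'>0$. As $\mathbf X_k+\mathbf X_k'$ has rank one, its two positive semidefinite summands are proportional. Since $a_k=a_k'$, they are equal. ■

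### C. Rank of the Dual Matrices

The algorithm of [4] reads the beam directions from the null spaces of the dual matrices $\mathbf Y_k$ defined below. Accordingly, [4] also states its result in the form $\mathrm{Rank}(\mathbf Y_k)=N_t-1$. For completeness, we prove this form too, without assuming (4) or $N_t=2$. The positive definiteness step follows [5], and we do not claim it as new.

The dual problem [4, eq. (10)] can be written as

$$
\begin{aligned}
\max_{\{\lambda_k,\mu_k\ge0\}}\ &\sum_{k=1}^K\Big[\lambda_k(\delta_k^2+\sigma_k^2)+\mu_k(e_k^2-\sigma_k^2)+2\delta_ke_k\sqrt{\lambda_k\mu_k}\Big]\\
\text{s.t. }\ &\mathbf Y_k\triangleq\mathbf B-\frac{\lambda_k}{\beta_k}\boldsymbol h_k\boldsymbol h_k^H\succeq0,\quad k\in\mathcal K,
\end{aligned}\tag{5}
$$

where $\mathbf B=\mathbf I+\sum_{j=1}^K(\lambda_j-\mu_j)\boldsymbol h_j\boldsymbol h_j^H$.

**Proposition 2:** *Let $\gamma_k,e_k,\delta_k>0$ for all $k$. Then every optimal solution of (5) has $\mathrm{Rank}(\mathbf Y_k)=N_t-1$ and $\lambda_k,\mu_k>0$ for all $k$.*

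*Proof:* The feasible set is convex and contains a point whose coordinates are all small and positive. Move a small fraction $s$ of the way from the optimum to that point. Each summand of the objective is concave, so it loses at most $O(s)$. If exactly one of $\lambda_j,\mu_j$ were zero, the $j$-th summand would gain at least a positive constant times $\sqrt s$, contradicting optimality. Thus $\lambda_j=0$ if and only if $\mu_j=0$.

We have $\mathbf B\succeq\mathbf Y_1\succeq0$. Suppose that $\boldsymbol x^H\mathbf B\boldsymbol x=0$. Then $\mathbf Y_j\succeq0$ gives $\lambda_j|\boldsymbol h_j^H\boldsymbol x|^2=0$, and hence $\mu_j|\boldsymbol h_j^H\boldsymbol x|^2=0$, for every $j$. It follows that $\|\boldsymbol x\|^2=\boldsymbol x^H\mathbf B\boldsymbol x=0$. So $\mathbf B$ is positive definite, and $\mathrm{Rank}(\mathbf Y_k)\ge N_t-1$.

Raising $\lambda_k$ strictly increases the objective and adds a positive semidefinite matrix to each $\mathbf Y_j$ with $j\ne k$. At an optimum, $\mathbf Y_k$ must therefore be singular, and its rank is $N_t-1$. In particular $\mathbf Y_k\ne\mathbf B$, so $\lambda_k>0$ and hence $\mu_k>0$. ■

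## IV. Numerical Examples

In this section, we give two examples that can be checked by hand. Both use $\sigma_k=\delta_k=1$.

The first shows that Proposition 1 needs adjustable splitting ratios. Let $K=N_t=2$, let $\boldsymbol h_1,\boldsymbol h_2$ be the standard basis vectors, and take $\gamma_k=1$ and $e_k^2=3$. Fix $\rho_1=\rho_2=1/2$. Then (2b) requires $p_k\ge6$, so $\mathrm{Tr}(\mathbf S)\ge10$. The matrices

$$
\mathbf X_1=\mathrm{diag}(4,1),\qquad\mathbf X_2=\mathrm{diag}(1,4)
$$

satisfy (2a) and (2b) with equality and have total power $10$. They are therefore optimal for these fixed ratios, although both have rank two.

The second explains why we do not reprove the intermediate claim of [4, Proposition 4], namely that (4) implies $\lambda_k\ge\mu_k$ at the dual optimum. Let $K=1$, $\|\boldsymbol h_1\|=1$, $\gamma_1=2$ and $e_1=3$, so that (4) holds. Problem (5) maximizes $2\lambda+8\mu+6\sqrt{\lambda\mu}$ subject to $\lambda+2\mu\le2$. At every feasible point with $\lambda\ge\mu$,

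$$
2\lambda+8\mu+6\sqrt{\lambda\mu}\le5\lambda+11\mu\le\tfrac{16}{3}(\lambda+2\mu)\le\tfrac{32}{3}.
$$

However, the feasible point $(\lambda,\mu)=(1/2,3/4)$ has value $7+\sqrt{27/2}>32/3$. The intermediate claim thus fails as printed, because of an extra factor of $2$ in the derivative [4, eq. (13)]. The tightness and rank conclusions that [4] draws from it remain true, by Propositions 1 and 2.

## V. Conclusion

We have given a short primal proof that SDR is tight for joint beamforming and power splitting, for every feasible instance with positive SINR targets, EH targets and conversion noise powers. One perturbation yields the rank-one property and the active constraints, with no multipliers or constraint qualification. The proof relies on moving covariance between users of the same transmitter, so it does not apply as it stands to interference channels with separate transmitters.

## References

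[1] L. R. Varshney, "Transporting information and energy simultaneously," in *Proc. IEEE Int. Symp. Inf. Theory*, pp. 1612–1616, 2008.

[2] R. Zhang and C. K. Ho, "MIMO broadcasting for simultaneous wireless information and power transfer," *IEEE Trans. Wireless Commun.*, 2013. arXiv:1105.4999.

[3] X. Zhou, R. Zhang, and C. K. Ho, "Wireless information and power transfer: Architecture design and rate-energy tradeoff," arXiv:1204.2035.

[4] Q. Shi, W. Xu, and D. Li, "Joint beamforming and power splitting for multi-user MISO SWIPT system."

[5] Q. Shi, L. Liu, W. Xu, and R. Zhang, "Joint transmit beamforming and receive power splitting for MISO SWIPT systems," *IEEE Trans. Wireless Commun.*, 2014. arXiv:1304.0062.

[6] A. A. Okandeji, M. R. A. Khandaker, K.-K. Wong, G. Zheng, Y. Zhang, and Z. Zheng, "Simultaneous wireless information and power transfer in MISO full-duplex systems," arXiv:1703.05752.

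[7] J. Zhang, G. Zheng, I. Krikidis, and R. Zhang, "Specific absorption rate-aware beamforming in MISO downlink SWIPT systems," arXiv:1911.10556.

[8] X. Liu, T. Huang, N. Shlezinger, Y. Liu, J. Zhou, and Y. C. Eldar, "Joint transmit beamforming for multiuser MIMO communication and MIMO radar," arXiv:1912.03420.

[9] L. Liu, R. Zhang, and K.-C. Chua, "Secrecy wireless information and power transfer with MISO beamforming," arXiv:1307.6110.

[10] H. Hua, J. Xu, and T. X. Han, "Optimal transmit beamforming for integrated sensing and communication," arXiv:2104.11871.
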